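# Every Policy Graph Is Almost as Easy as Its Hardest Spanning Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Query answering under a Blowfish policy graph reduces exactly to query answering under differential privacy when the graph is a tree. Replacing a general graph by a spanning tree multiplies the error by the square of the tree's stretch, which can be of order $k^2$ on a domain of size $k$. We ask whether a policy graph can really be much harder than all of its spanning trees, and show that it cannot.

For every connected policy graph and every linear workload, the optimal mean squared error under pure Blowfish privacy is within a factor $O((\log\log k)^4)$ of the optimal error under one spanning tree. Both optima range over all mechanisms, including data dependent ones. For Gaussian matrix mechanisms the factor is 2. The main tool is a conversion of approximately private noise into purely private noise, based on an argument from additive combinatorics.

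## 1 Introduction

Differential privacy [7] protects every record against every change. The Blowfish framework [13] lets a data owner list, as the edges of a *policy graph* $G$, the pairs of values that must remain indistinguishable. Haney, Machanavajjhala and Ding [10] showed that for a tree $T$, answering a workload $\mathbf W$ under the policy $T$ is equivalent to answering a transformed workload $\mathbf W_T$ under differential privacy.

To use arbitrary mechanisms on other graphs, they pass to a spanning tree. If the tree stretches some edge into a path of length $\ell$, the privacy budget shrinks by a factor $\ell$. On a cycle $\ell=k-1$. They also point out that random tree embeddings do not repair this, because privacy has to hold in the worst case.

Stretch measures the loss of one reduction, and we ask about the optimal errors themselves. Every spanning tree is a weaker policy than $G$, so each gives a lower bound on the error under $G$. *Is the best of these lower bounds tight, or can a workload be easy under every spanning tree and hard under $G$?*

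**Overview of Our Results.** Write $\mathrm{OPT}_\epsilon(\mathbf W,G)$ for the least worst-case error of an $(\epsilon,G)$-Blowfish private mechanism. Our main result (Theorem 4.3) is that, for $\epsilon\le1$,
$$\max_T \mathrm{OPT}_\epsilon(\mathbf W,T)\ \le\ \mathrm{OPT}_\epsilon(\mathbf W,G)\ \le\ O\big((\log\log k)^4\big)\cdot\max_T \mathrm{OPT}_\epsilon(\mathbf W,T),$$
where $T$ ranges over the spanning trees of $G$. Up to this factor, every Blowfish problem therefore has the same optimal error as a differential privacy problem $\mathbf W_T$.

For the two standard kinds of noise we remove the dependence on $k$. The best Gaussian matrix mechanism for $G$ has at most twice the error of the best one for the hardest tree (Theorem 4.1). Under pure privacy, an efficient mechanism for $G$ matches, up to a constant, the error of the Laplace mechanism on the transformed database of the worst tree (Theorem 4.2). We do not prove a constant factor for general mechanisms.

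**Organization.** Section 2 fixes notation, and Section 3 reduces the problem to additive noise. Section 4 presents the three equivalence theorems. Section 5 constructs the noise behind the main one. Three elementary proofs are in the Appendix.

**Related Work.** The closest result is the subgraph approximation of [10]. Kamalaruban et al. [14] adapt particular mechanisms to metric privacy. As far as we know, the comparison with the hardest tree has not been studied.

Existing tools give polylogarithmic factors. A greedy spanner [2] of stretch $O(\log k)$ is a union of $O(1)$ forests, which yields $O(\log^2k)$. The geometric characterizations of optimal error [3, 11, 19] also lose powers of a logarithm, so they are too coarse for our bound.

We borrow several ideas:

- The reduction to additive noise follows [3], and the dual formula for Gaussian error is standard [8, 17].
- Reweighted random spanning trees are used for sparsification in [15].
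- The sampling step is the $\varepsilon$-net argument of [12], applied to constraints as in [6].
- Clustering around a dominating set is a common step in building spanners.
- Enforcing privacy through an upper envelope appears in [4, 9]. We control the envelope by adapting Petridis's proof of Plünnecke's inequality [20].

Other routes to pure privacy include randomized post-processing [18] and Laplace perturbation of the input [21].

## 2 Preliminaries

**Databases and Policies.** A policy graph $G=(V,E)$ is a connected simple graph on $k\ge16$ vertices. Its vertices are the domain values, and possibly a symbol $\bot$ for an absent record. A database is a histogram $\mathbf x$ of nonnegative integers.

**Definition 2.1 (Blowfish privacy [10, 13]).** Two databases are neighbors if one arises from the other by moving one record along an edge of $G$. A mechanism $\mathcal M$ is $(\epsilon,G)$-Blowfish private if $\Pr[\mathcal M(\mathbf x)\in S]\le \exp(\epsilon)\Pr[\mathcal M(\mathbf x')\in S]$ for all neighbors $\mathbf x,\mathbf x'$ and all Borel sets $S$.

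Differential privacy is the case of a star centered at $\bot$.

**Workloads and Errors.** A workload $\mathbf W$ is a real matrix with a column $w_u$ for each value $u$, and $w_\bot=0$. An edge $e=uu'$ has the vector $v_e=w_u-w_{u'}$, with an arbitrary sign. These vectors are the columns of the transformed workload $\mathbf W_G$ of [10]. We identify a set of edges with its list of vectors. With $\|\cdot\|$ the Euclidean norm, let
$$\mathrm{OPT}_\epsilon(\mathbf W,G)=\inf_{\mathcal M}\ \sup_{\mathbf x}\ \mathbb E\|\mathcal M(\mathbf x)-\mathbf W\mathbf x\|^2 .$$
The infimum is over $(\epsilon,G)$-Blowfish private mechanisms, and the supremum is over databases of all sizes.

Throughout, $C$ is a universal constant that may change from line to line, and $C_b$ depends only on $b$. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$.

**Sparse Graphs.** An edge set is *$D$-sparse* if each edge can be assigned to one of its endpoints so that no vertex receives more than $D$. A 1-sparse set is a union of two forests.

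To *peel* an edge set at threshold $\theta$, repeatedly choose a vertex with at most $\theta$ remaining edges and remove those edges. The removed edges are $\theta$-sparse. What remains, without its isolated vertices, is the *core*.

**Lemma 2.2 ([1, Theorem 1.2.2]).** *A graph with $n$ vertices and minimum degree $d>1$ has a dominating set of size at most $n(1+\ln(d+1))/(d+1)$, which can be found in polynomial time.*

We call the vertices of this set *centers*. Each vertex $u$ gets an adjacent center $\bar u$, with $\bar u=u$ for centers. The *star edges* $u\bar u$ form a 1-sparse set, and
$$w_u-w_{u'}=(w_u-w_{\bar u})+(w_{\bar u}-w_{\bar u'})-(w_{u'}-w_{\bar u'}).\tag{1}$$

## 3 Blowfish Privacy and Additive Noise

**Definition 3.1 (Cost).** A random vector $Z$ *hides* $v$ if $\Pr[Z+tv\in S]\le\exp(|t|)\Pr[Z\in S]$ for all real $t$ and Borel $S$. The *cost* $c(\mathcal V)$ of a finite list of vectors is the infimum of $\mathbb E\|Z\|^2$ over all $Z$ that hide every vector in $\mathcal V$.

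We may always center $Z$. The vectors hidden by $Z$ form a symmetric convex set, and hiding survives the addition of independent noise. This gives four rules.

- **(R1)** $c(\mathcal V\cup\mathcal V')\le c(\mathcal V)+c(\mathcal V')$.
- **(R2)** If each vector of $\mathcal V$ is a signed sum of at most $n$ vectors of $\mathcal V'$, then $c(\mathcal V)\le n^2c(\mathcal V')$.
- **(R3)** If $Z$ hides $v$, then $\Pi_UZ$ hides $\Pi_Uv$.
- **(R4)** $c(\mathcal V)\le2\sum_{v\in\mathcal V}\|v\|^2$, by adding Laplace noise along each vector.

The next two lemmas are proved in Appendix A.

**Lemma 3.2 (Unit shifts suffice).** *Suppose $\Pr[Z\pm v\in S]\le A\Pr[Z\in S]$ for all $v\in\mathcal V$ and Borel $S$. Then $vv^\top\preceq A\,\mathrm{Cov}(Z)$ for all $v\in\mathcal V$, and $c(\mathcal V)\le6A^3\,\mathbb E\|Z\|^2$.*

**Lemma 3.3.** *For $0<\epsilon\le1$, we have $c(E)/(C\epsilon^2)\le\mathrm{OPT}_\epsilon(\mathbf W,G)\le c(E)/\epsilon^2$.*

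**Example 3.4.** Let $G$ be a cycle and let $T$ be the path $1,\dots,k$. The single query $w_i=i$ has cost at most 2 on $T$ and at least $(k-1)^2/3$ on $G$. So the hardest tree has to depend on the workload. Once it may, (R1) handles the cycle, which is a union of two forests. The difficulty lies in graphs that need many forests.

## 4 Spanning Tree Equivalence

### 4.1 Equivalence for Gaussian Matrix Mechanisms

A matrix mechanism [16] with Gaussian noise releases $\mathbf W\mathbf x+N(0,\kappa\Sigma)$. Here $\kappa$ depends only on the parameters $(\epsilon,\delta)$ of approximate privacy, and the sensitivity constraint reads $\Sigma\succeq v_ev_e^\top$ for every edge $e$. The least error is therefore $\kappa\,g(E)$, where
$$g(X)=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq v_ev_e^\top\text{ for all }e\in X\}.$$
Lemma 3.2 gives $g(X)\le3c(X)$.

**Theorem 4.1.** *For every policy graph and workload, $\max_Tg(T)\le g(E)\le2\max_Tg(T)$.*

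*Proof.* The first inequality is immediate. For a probability vector $\mu$ on $X$, put $\Lambda_\mu=\sum_e\mu_ev_ev_e^\top$. On the span of $X$, scaling and the minimax theorem give
$$2\sqrt{g(X)}=\inf_{\Sigma\succ0}\max_\mu\big(\operatorname{tr}\Sigma+\operatorname{tr}\Lambda_\mu\Sigma^{-1}\big)=2\max_\mu\operatorname{tr}\Lambda_\mu^{1/2}.\tag{2}$$

Fix a strictly positive $\mu$ on $E$. Let $b_e$ be the columns of the signed incidence matrix with one row deleted, so that $v_e=W'b_e$ for some matrix $W'$. Put $L=\sum_e\mu_eb_eb_e^\top$. Write $\sqrt{\mu_e}L^{-1/2}b_e=\sqrt{p_e}\,y_e$ with $\|y_e\|=1$, so that $\sum_ep_ey_ey_e^\top=I$.

Draw a spanning tree $T$ with probability proportional to $\prod_{e\in T}\mu_e$. The transfer current theorem [5] states that $\Pr[e\in T]=p_e$, and that $\Pr[e,f\in T]=p_ep_f(1-\langle y_e,y_f\rangle^2)$ for $e\ne f$. Hence $Y=\sum_{e\in T}y_ey_e^\top$ satisfies $\mathbb EY=I$ and
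$$\mathbb EY^2=2I-\sum_{e,f}p_ep_f\langle y_e,y_f\rangle^3\,y_ey_f^\top\preceq2I.$$
The subtracted matrix is positive semidefinite because its quadratic form at $z$ is $\|\sum_ep_e\langle z,y_e\rangle y_e^{\otimes3}\|^2$.

For $t\ge0$ we have $\sqrt t\ge(6t-t^2)/(4\sqrt2)$; with $t=2s^2$ this is $s(s-1)^2(s+2)\ge0$. Thus $\mathbb EY^{1/2}\succeq I/\sqrt2$.

Let $M=W'L^{1/2}$. Then $MM^\top=\Lambda_\mu$ and $MYM^\top=\sum_{e\in T}(\mu_e/p_e)v_ev_e^\top$. The total weight $m_T=\sum_{e\in T}\mu_e/p_e$ has mean 1. Applying (2) to $T$, with $\|\cdot\|_*$ the trace norm,
$$\sqrt{m_T\,g(T)}\ \ge\ \|MY^{1/2}\|_*\ \ge\ \operatorname{tr}\big((M^\top M)^{1/2}Y^{1/2}\big).$$
Taking expectations and using Cauchy–Schwarz gives $\mathbb E\,g(T)\ge\frac12(\operatorname{tr}\Lambda_\mu^{1/2})^2$. Take the supremum over $\mu$. ∎

### 4.2 Equivalence for the Laplace Mechanism

Adding Laplace noise to the transformed database of a tree $T$ has error $2\epsilon^{-2}\sum_{e\in T}\|v_e\|^2$. The largest such error can be matched while protecting all of $G$.

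**Theorem 4.2.** *There is a polynomial time $(\epsilon,G)$-Blowfish private mechanism with error at most $C\epsilon^{-2}\max_T\sum_{e\in T}\|v_e\|^2$.*

*Proof.* We first show, by induction on $n$, that a graph on $n$ points of Euclidean space with edges of length at most $\rho$ has cost at most $7000n\rho^2$.

Peel it at threshold 2000. The removed edges cost at most $4000n\rho^2$ by (R4). The core has at most $n/200$ centers. By (1), each core edge is a signed sum of at most two star edges and one difference of centers, which has length at most $3\rho$. By (R1), (R2) and induction, the total cost is at most
$$4000n\rho^2+9\big(2n\rho^2+7000\cdot\tfrac n{200}\cdot9\rho^2\big)\le7000n\rho^2 .$$

Now suppose the edges with $2^{i-1}<\|v_e\|\le2^i$ touch $n_i$ vertices. They contain a forest with at least $n_i/2$ edges. By Kruskal's rule, a maximum spanning tree $T$ has at least $n_i/2$ edges longer than $2^{i-1}$. Hence
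$$c(E)\le7000\sum_in_i4^i\le C\sum_{e\in T}\|v_e\|^2.$$
The noise $Z$ built here is an explicit combination of polynomially many Laplace variables. Release $\mathbf W\mathbf x+Z/\epsilon$. ∎

### 4.3 Equivalence for General Mechanisms

**Theorem 4.3.** *For every policy graph, every workload and every $0<\epsilon\le1$,*
$$\max_T\mathrm{OPT}_\epsilon(\mathbf W,T)\le\mathrm{OPT}_\epsilon(\mathbf W,G)\le C(\log\log k)^4\max_T\mathrm{OPT}_\epsilon(\mathbf W,T).$$

For the rest of the paper, put
$$\tau=\max_Tc(T),\qquad J=\lceil\ln k\rceil,\qquad h=\lfloor\log_2J\rfloor+1,\qquad D_0=\lceil(20\ln k)^{16}\rceil .$$
Every forest in $G$ has cost at most $\tau$, and $h=\Theta(\log\log k)$. We assume that some $v_e\neq0$, so that $\tau>0$. The theorem rests on two lemmas proved in Section 5.

**Lemma 4.4.** *Every $D_0$-sparse set $X\subseteq E$ has $c(X)\le Ch^3\tau$.*

**Lemma 4.5.** *Let $X\subseteq E$ be $D$-sparse, for an integer $D\ge D_0$. Then $X=X'\cup X''$, where $X'$ is $D^{7/8}$-sparse and $c(X'')\le Ch^3\tau$.*

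*Proof of Theorem 4.3.* A mechanism that is private for $G$ is private for every $T$, which gives the first inequality. The set $E$ is $k$-sparse, so $O(h)$ applications of Lemma 4.5 leave a $D_0$-sparse set. Lemma 4.4 and (R1) give $c(E)\le Ch^4\tau$. Apply Lemma 3.3 to $G$ and to the tree attaining $\tau$. ∎

**Corollary 4.6.** *For some spanning tree $T$, $\mathrm{OPT}_\epsilon(\mathbf W,G)$ is within a factor $O((\log\log k)^4)$ of the optimal error of $\mathbf W_T$ under $\epsilon$-differential privacy.*

*Proof.* By Lemma 3.3 for the star centered at $\bot$, the latter error is $\Theta(c(T)/\epsilon^2)$. ∎

## 5 Construction of the Noise

We start from nearly optimal noise for a random sparse sample of the edges. In a subspace of low dimension, this noise approximately hides most of the unsampled edges too. We then repair the approximate guarantee. We describe the repair first.

### 5.1 From Approximate to Pure Privacy

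For Gaussian noise the repair is a calculation, given in Appendix B.

**Lemma 5.1.** *If $vv^\top\preceq\Sigma$ for all $v\in\mathcal V$, and $R\ge2$, then*
$$c(\mathcal V)\le C\Big(\log R\cdot\operatorname{tr}\Sigma+R^{-1}\sum_{v\in\mathcal V}\|v\|^2\Big).$$

For general noise we need a repair that loses only a constant factor. If $Z$ has density $p$, define its *failure mass* at ratio $A\ge1$ by
$$\delta_A(Z,v)=\max_\pm\int\big(p(z\pm v)-Ap(z)\big)_+\,dz .$$
Projecting both $Z$ and $v$ cannot increase this quantity.

**Lemma 5.2 (Purification).** *Let $\mathcal V$ consist of $N$ vectors of norm at most $\rho$, with $\sum_{v\in\mathcal V}vv^\top\preceq\gamma I$. If $\delta_A(Z,v)\le\delta$ for all $v\in\mathcal V$, then*
$$c(\mathcal V)\le C_A\big(\mathbb E\|Z\|^2+\rho^2+\delta N\gamma\big).$$

*Proof.* List the vectors and their negatives as $v_1,\dots,v_{2N}$, and let $t=\lfloor2N\delta\rfloor+1$. For nonnegative $f\in L^1$ define
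$$\Gamma(f)=\frac1t\int\operatorname{top}_t\big(f(z-v_1),\dots,f(z-v_{2N})\big)\,dz,$$
where $\operatorname{top}_t(a)=\int_0^\infty\min(t,\#\{i:a_i>u\})\,du$ is the sum of the $t$ largest entries.

The functional $\Gamma$ is monotone, convex, positively homogeneous, translation invariant and $L^1$-continuous. Since $S\mapsto\min(t,|S|)$ is submodular,
$$\Gamma(f\vee f')+\Gamma(f\wedge f')\le\Gamma(f)+\Gamma(f'),\tag{3}$$
where $\vee$ and $\wedge$ are the pointwise maximum and minimum. The bound $\operatorname{top}_t(a)\le tu+\sum_i(a_i-u)_+$, with $u=Ap(z)$, gives $\Gamma(p)\le A+1$.

*An extremal function.* Let $r^2=2\mathbb E\|Z\|^2$, and let $p_0$ be $p$ restricted to $\|z\|\le r$, so that $\int p_0\ge1/2$. Put $K=2A+3$ and $\Psi(f)=K\int f-\Gamma(f)$. Then $\Psi(p_0)>0$.

The set $\{0\le f\le p_0\}$ is weakly compact in $L^1$, and $\Psi$ is concave and continuous. So $\Psi$ has a maximizer $f_0\neq0$ on this set. If $f'$ is a positive multiple of a translate of $f_0$, maximality gives $\Psi(f\wedge f')\le\Psi(f')$ for every $f\ge0$. By (3),
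$$\Psi(f\vee f')\ge\Psi(f).\tag{4}$$

*Its envelope.* Let $\alpha=1/(4K)$ and
$$F(z)=\sup_{\lambda\in\mathbb Z_{\ge0}^{2N}}\alpha^{\|\lambda\|_1}f_0\Big(z-\sum_i\lambda_iv_i\Big).$$
The sum of all these terms is integrable, so $F$ is an $L^1$ limit of finite maxima. Applying (4) repeatedly, starting from $f=0$, yields $\Gamma(F)\le K\int F$. By construction $F(z-v_i)\le F(z)/\alpha$ for every $i$.

Let $Y$ have density proportional to $F$. For almost every $z$ with $F(z)>0$, the supremum is attained by finitely many $\lambda$. Let $\lambda(z)$ be the lexicographically first, and let $\mathbf e_i$ be the $i$th unit vector. If $\lambda_i(z)\ge1$, then
$$F(z-v_i)=F(z)/\alpha\qquad\text{and}\qquad\lambda(z-v_i)=\lambda(z)-\mathbf e_i.\tag{5}$$
Indeed, $\lambda(z)-\mathbf e_i$ attains the value $F(z)/\alpha$ at $z-v_i$, and adding $\mathbf e_i$ to any maximizer there gives a maximizer at $z$.

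*Its size.* If $\lambda(z)$ has at least $t$ nonzero entries, then by (5) the point $z$ contributes at least $F(z)/\alpha$ to $\Gamma(F)$. So the event $\mathcal E$ that $\lambda(Y)$ has at most $t-1$ nonzero entries has probability at least $1-\alpha K=3/4$.

Translation by $-v_i$ and (5) also give $\Pr[\mathcal E,\lambda_i\ge j+1]\le\alpha\Pr[\mathcal E,\lambda_i\ge j]$ for $j\ge1$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\lambda\|^2\big]\le(t-1)\sum_{j\ge1}(2j-1)\alpha^{j-1}\le4N\delta .$$
By Markov's inequality, $\|\lambda\|^2\le16N\delta$ with probability at least $1/2$. Now $\|Y-\sum_i\lambda_iv_i\|\le r$ and $\|\sum_i\lambda_iv_i\|^2\le2\gamma\|\lambda\|^2$. So with probability at least $1/2$,
$$\|Y\|\le r_1:=r+\rho+\sqrt{32N\delta\gamma}.$$

Finally, multiply the density of $Y$ by $\exp(-\|z\|/r_1)$ and renormalize. The normalizing constant is at least $1/6$, so the new second moment is $O(r_1^2)$. Since $\rho\le r_1$, a shift by $v_i$ changes the new density by a factor of at most $3/\alpha$. Lemma 3.2 completes the proof. ∎

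We use purification in the following form.

**Lemma 5.3.** *Let $b$ be a positive integer, $R\ge2$ and $m\ge1$. Let $\mathcal V$ consist of at most $mR^b$ vectors of norm at most $\rho$. If $Z$ is centered and $\delta_3(Z,v)\le1/R$ for all $v\in\mathcal V$, then $c(\mathcal V)\le C_b(\mathbb E\|Z\|^2+m\rho^2)$.*

*Proof.* Let $Z'$ be the sum of $n=2b+1$ independent copies of $Z$. Fix $v\in\pm\mathcal V$. Split the density of $Z$ into nonnegative parts $p=p'+p''$, with $p'(\cdot-v)\le3p$ and $\int p''\le1/R$. Then
$$p^{*n}=(p'')^{*n}+\sum_{i=1}^n(p'')^{*(i-1)}*p'*p^{*(n-i)}.$$
Each term of the sum, translated by $v$, is at most $3p^{*n}$. Hence $\delta_{3n}(Z',v)\le R^{-n}$.

Let $U$ be spanned by the top $\lfloor m/R\rfloor$ eigenvectors of $\sum vv^\top$, or let it be the whole space if there are fewer. Lemma 5.1, with $\Sigma=\rho^2\Pi_U$ and parameter $R^b$, gives $c(\Pi_U\mathcal V)\le C_bm\rho^2$.

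On $U^\perp$ every eigenvalue is at most $\gamma=R^{b+1}\rho^2$. Apply Lemma 5.2 there to the projection of $Z'$. Its last term is at most $R^{-n}\cdot mR^b\cdot\gamma=m\rho^2$. Combine the two parts using (R1) and (R2). ∎

### 5.2 Sampling the Edges

We now work in the span of the vectors $v_e$. By Theorem 4.1 and $g\le3c$, we can fix a positive definite $\Sigma$ on this space with
$$\Sigma\succeq v_ev_e^\top\quad(e\in E),\qquad\operatorname{tr}\Sigma\le6\tau .$$

**Lemma 5.4.** *Let $X\subseteq E$ be $D$-sparse, and let $\mathcal U$ be a collection of at most $k^2$ subspaces. There is a centered $Z$ with a density and $\mathbb E\|Z\|^2\le9\tau$ such that, for every $U\in\mathcal U$,*
$$\sum_{e\in X}\delta_3(\Pi_UZ,\Pi_Uv_e)^2\le45\,D\,\dim U\,\ln k .$$

*Proof.* Let each vertex independently choose one of its assigned edges uniformly at random, and let $S$ be the chosen set. A fixed $B\subseteq X$ is disjoint from $S$ with probability at most $\exp(-|B|/D)$.

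Take $U\in\mathcal U$ of dimension $d\ge1$. For $s\in U$ let $B_s=\{e\in X:|\langle s,v_e\rangle|>1\}$. This set is determined by the membership of $s$ in $2|X|$ halfspaces, so there are at most $(2|X|+1)^d\le k^{2d}$ such sets. By a union bound we can fix $S$ so that, for all $U\in\mathcal U$ and $s\in U$,
$$B_s\cap S=\emptyset\ \Longrightarrow\ |B_s|\le5Dd\ln k.\tag{6}$$

The set $S$ is a union of two forests, so it is hidden by centered noise of second moment at most $3\tau$. Let $Z$ be this noise plus an independent $N(0,\Sigma)$.

The vector $\Pi_UZ$ has a smooth positive density $p$ on $U$. Let $s=\nabla\ln p(\Pi_UZ)$. By (R3), $B_s$ is always disjoint from $S$. So by (6), the probabilities $\beta_e=\Pr[e\in B_s]$ sum to at most $5Dd\ln k$.

Fix $e\in X$ and put $v=\Pi_Uv_e$. The noise $\Pi_UZ$ contains an independent summand $\zeta v$ with $\zeta\sim N(0,1)$. Thus $\langle s,v\rangle=-\mathbb E[\zeta\mid\Pi_UZ]$, and $\mathbb E\langle s,v\rangle^2\le1$. Integrating the derivative of $\exp(-t)p(z\pm tv)$ over $0\le t\le1$, and then over $z$, gives
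$$\delta_3(\Pi_UZ,v)\le3\int(|\partial_vp|-p)_+\le3\,\mathbb E\big[|\langle s,v\rangle|\mathbf 1_{e\in B_s}\big]\le3\sqrt{\beta_e}.$$
Square and sum over $e$. ∎

### 5.3 Sparse Policy Graphs

Fix an integer $D\ge D_0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. For an interval $I=[a,a')$, let $\Pi_I$ project onto the eigenvectors with index in $[D^a,D^{a'})$. Put $\Pi_j=\Pi_{[j,j+6)}$ and $\omega_a=D^a\sigma_{D^a}$. Then
$$\|\Pi_{[a,a')}v_e\|^2\le\sigma_{D^a},\qquad\sum_{a\ge0}\omega_a\le2\operatorname{tr}\Sigma,\qquad\sum_{j\ge0}\Pi_j\preceq6\,\mathrm{Id}.\tag{7}$$

The next lemma hides all of each edge vector except its component in one window $\Pi_j$.

**Lemma 5.5.** *Every $D$-sparse $X\subseteq E$ has a partition $X_0,\dots,X_J$ with $|X_j|\le D^{j+6}$ and*
$$c\big(\{v_e-\Pi_jv_e:\ 0\le j\le J,\ e\in X_j\}\big)\le Ch^3\tau .$$

*Proof.* Consider the dyadic intervals $I=[a,a+\ell)\subseteq[0,J)$, where $\ell$ is a power of two dividing $a$. There are at most $2J$ of them, with $h$ distinct lengths. Apply Lemma 5.4 to the ranges of their projections, obtaining $Z$.

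Call $e$ *exceptional* for $I$ if $\delta_3(\Pi_IZ,\Pi_Iv_e)>D^{-\ell}$. Since $45\ln k\le D$, at most $D^2\cdot D^{a+\ell}\cdot D^{2\ell}\le D^{a+5\ell}$ edges are exceptional for $I$.

Define the *level* of $e$ as the minimum of $J$ and of the numbers $a+5\ell-5$ over the intervals for which $e$ is exceptional. For every $j\ge0$,
$$\text{at most }D^{j+6}\text{ edges have level at most }j.\tag{8}$$
For $j<J$, a geometric sum for each length bounds the count by $2hD^{j+5}$. For $j\ge J$, use $|X|\le k^2\le D^J$. Let $X_j$ be the set of edges of level $j$.

Fix $e\in X_j$. Call a dyadic interval $[a,a+\ell)$ *good* if $a+5\ell-5<j$. Both halves of a good interval are good, and $[a,a+1)$ is good exactly when $a<j$. So the maximal good intervals partition $[0,j)$, and $e$ is exceptional for none of them. We say that $e$ *uses* these intervals.

The parent of a used interval is not good, so
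$$a+5\ell-5<j\le a+10\ell-5.\tag{9}$$
In particular, $e$ uses at most five intervals of each length. Thus $v_e-\Pi_jv_e$ is the sum of at most $5h$ vectors $\Pi_Iv_e$ and the tail $\Pi_{[j+6,\infty)}v_e$.

Let $Y_I$ be the set of edges that use $I$, and let $R=D^\ell$. By (8) and (9), $|Y_I|\le D^aR^{11}$. Lemma 5.3 with $m=D^a$ gives
$$c(\Pi_IY_I)\le C\big(\mathbb E\|\Pi_IZ\|^2+\omega_a\big).$$
Intervals of equal length have orthogonal ranges. By (7), these costs therefore sum to at most $C\tau$ for each length.

By (R4), the tails cost at most $\sum_j2\omega_{j+6}\le C\tau$. Rules (R1) and (R2) give the total $(5h+1)^2\cdot Ch\tau$. ∎

*Proof of Lemma 4.4.* Take $D=D_0$ in Lemma 5.5. Apply Lemma 5.1 to $\Pi_jX_j$, with the matrix $\Pi_j\Sigma\Pi_j$ and $R=D^6$:
$$c(\Pi_jX_j)\le C\big(\log D_0\cdot\operatorname{tr}(\Pi_j\Sigma)+\omega_j\big).$$
Since $\log D_0=O(h)$, these costs sum to $O(h\tau)$ by (7). Rules (R1) and (R2) finish the proof. ∎

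### 5.4 Dense Policy Graphs

For large $D$ the last proof would lose a factor $\log D$. We avoid this by using the graph itself. A dense graph has few centers, and outside their span every edge is a combination of two star edges.

*Proof of Lemma 4.5.* Take the partition of Lemma 5.5. By (R1) and (R2), it suffices to set aside a $D^{7/8}$-sparse set $X'$ and to hide the vectors $\Pi_jv_e$, for $e\in X_j\setminus X'$, at total cost $Ch^3\tau$.

Start with $Y_j=X_j$. Run the following round 24 times, for all $j$ in parallel.

1. Peel $Y_j$ at threshold $D^{3/4}$, and move the removed edges to $X'$. The core has at most $2|Y_j|D^{-3/4}$ vertices. By Lemma 2.2 it has at most $4|Y_j|D^{-3/2}\ln k$ centers.
2. Let $U_j$ be the span of the vectors $\Pi_jw_u$ over these centers $u$. Apply Lemma 5.4 to $X$ and $U_0,\dots,U_J$, obtaining a new noise $Z$.
3. Put $R=D^{1/16}$. Declare a core edge *settled* if $\delta_3(\Pi_{U_j}Z,\Pi_{U_j}v_e)\le1/R$. The other core edges form the new $Y_j$.

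*Remaining edges.* Since $D^{1/8}\ge400\ln^2k$, the new $Y_j$ has at most
$$R^2\cdot45D\ln k\cdot4|Y_j|D^{-3/2}\ln k\le|Y_j|D^{-1/4}$$
edges. After 24 rounds, $|Y_j|\le D^j$. By (R4) and (7), these edges then cost at most $\sum_j2\omega_j\le C\tau$.

*Peeled edges.* Each of the $24(J+1)$ peelings assigns at most $D^{3/4}$ edges to any vertex. As $24(J+1)\le D^{1/8}$, the set $X'$ is $D^{7/8}$-sparse.

*Settled edges.* Fix a round. The projection $\Pi_j'=\Pi_j-\Pi_{U_j}$ annihilates $w_u$ for every center $u$ of the core of $Y_j$. By (1), a settled edge $e=uu'$ of that core satisfies
$$\Pi_jv_e=\Pi_{U_j}v_e+\Pi_j'(w_u-w_{\bar u})-\Pi_j'(w_{u'}-w_{\bar u'}).$$

For the first terms, use Lemma 5.3 with $m=D^j$, $b=96$ and $\rho^2=\sigma_{D^j}$. Their cost is at most $C(\mathbb E\|\Pi_jZ\|^2+\omega_j)$, which sums over $j$ to at most $C\tau$.

For the other terms, note that the star edges of this round, over all $j$, form a $(J+1)$-sparse subset of $E$. Since $J+1\le D_0$, Lemma 4.4 gives a noise $Z'$ that hides them with $\mathbb E\|Z'\|^2\le Ch^3\tau$. By (R3) and (7), their projections cost at most
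$$\sum_j\mathbb E\|\Pi_j'Z'\|^2\le6\,\mathbb E\|Z'\|^2 .$$

So the settled edges of each round cost at most $Ch^3\tau$, and there are 24 rounds. ∎

## 6 Conclusions

For any linear workload, the optimal error under a policy graph is determined by one of its spanning trees, whatever the stretch of that tree. The loss is a factor of 2 for Gaussian matrix mechanisms and $O((\log\log k)^4)$ for arbitrary purely private mechanisms.

We do not know whether the second factor can be made constant. Theorem 4.3 compares optimal errors and does not give an efficient algorithm. It also takes the worst case over all database sizes, and the comparison for a bounded number of records remains open.

## References

[1] N. Alon and J. Spencer. *The Probabilistic Method.* Wiley, 4th edition, 2016.

[2] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.

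[3] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, 2012.

[4] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv preprint, 2018.

[5] R. Burton and R. Pemantle. Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. *Ann. Probab.*, 1993.

[6] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith.Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[8] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

[9] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

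[10] S. Haney, A. Machanavajjhala, and B. Ding. Design of policy-aware differentially private algorithms. *PVLDB*, 9(4):264–275. arXiv:1404.3722.

[11] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[12] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[13] X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. In *SIGMOD*, 2014.

[14] P. Kamalaruban, V. Perrier, H. J. Asghar, and M. A. Kaafar. Not all attributes are created equal: $d_{\mathcal X}$-private mechanisms for linear queries. arXiv:1806.02389.

[15] R. Kyng and Z. Song. A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees. In *FOCS*, 2018.

[16] C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor. Optimizing linear counting queries under differential privacy. In *PODS*, 2010.

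[17] C. Li and G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. In *ICDT*, 2013.

[18] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv preprint, 2025.

[19] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. In *STOC*, 2013.

[20] G. Petridis. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, 2012.

[21] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

## Appendix

### A Proofs from Section 3

*Proof of Lemma 3.2.* Let $L\le A$ be the density of the law of $Z+v$ with respect to the law of $Z$. Then $\mathbb EL(Z)=1$ and $\mathbb EL(Z)^2\le A$. For every $\theta$,
$$\langle\theta,v\rangle^2=\big(\mathbb E[L(Z)\langle\theta,Z-\mathbb EZ\rangle]\big)^2\le A\,\theta^\top\mathrm{Cov}(Z)\,\theta .$$

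Hence $Z'=Z+N(0,A\,\mathrm{Cov}(Z))$ is distributed as $Z+\zeta v$ plus independent noise, where $\zeta\sim N(0,1)$. The standard normal density $\phi$ satisfies
$$|\phi'(u)|\le\phi(u)\cosh u\le\phi(u-1)+\phi(u+1).$$
More precisely, the middle term is $\frac12\exp(1/2)$ times the right side. So $P(t)=\Pr[Z+(\zeta+t)v\in S]$ obeys
$$|P'(t)|\le\tfrac12\exp(1/2)\big(P(t-1)+P(t+1)\big)\le\sqrt3\,A\,P(t).$$
Thus $\sqrt3AZ'$ hides $v$. Its second moment is at most $3A^2(1+A)\,\mathbb E\|Z\|^2\le6A^3\,\mathbb E\|Z\|^2$. ∎

*Proof of Lemma 3.3.* If $Z$ hides $E$, then $\mathbf W\mathbf x+Z/\epsilon$ is private. This gives the upper bound.

Conversely, let $\mathcal M$ be private with error at most $\eta$. Choose the counts in $\mathbf x$ independently and uniformly from $\{1,\dots,n\}$, and put $Z_n=\mathcal M(\mathbf x)-\mathbf W\mathbf x$. Moving a record along a fixed edge changes the law of $\mathbf x$ by at most $2/n$ in total variation. So for every edge $e$ and every continuous $f$ with values in $[0,1]$,
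$$\mathbb Ef(Z_n)\le\exp(\epsilon)\,\mathbb Ef(Z_n\pm v_e)+2/n .$$

Since $\mathbb E\|Z_n\|^2\le\eta$, a subsequence converges weakly to some $Z$ with $\mathbb E\|Z\|^2\le\eta$. The limit satisfies the inequality without the term $2/n$, and hence satisfies it for indicators of Borel sets.

Let $m=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Iterating the inequality $m$ times shows that $Z/m$ meets the hypothesis of Lemma 3.2 with $A=3$. Therefore $c(E)\le C\epsilon^2\eta$. ∎

### B Proof of Lemma 5.1

Let $s^2=1+\ln R$. Let the variables $\xi_v$ be independent, each standard Laplace with probability $1/R$ and zero otherwise. The noise
$$Z=N(0,s^2\Sigma)+\sum_{v\in\mathcal V}\xi_vv$$
has second moment $s^2\operatorname{tr}\Sigma+2R^{-1}\sum_v\|v\|^2$.

For each $v$, the noise contains an independent summand $(s\zeta+\xi_v)v$ with $\zeta\sim N(0,1)$. By Lemma 3.2, it suffices to show that the density $f$ of $s\zeta+\xi_v$ satisfies $f(u\pm1)\le Cf(u)$.

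Write $f=(1-1/R)\phi_s+\psi/R$, where $\phi_s$ is the $N(0,s^2)$ density and $\psi$ is its convolution with the Laplace density. We always have $\psi(u\pm1)\le3\psi(u)$. If $|u|\le4s^2+1$, then also $\phi_s(u\pm1)\le\exp(5)\phi_s(u)$.

If $|u|>4s^2+1$, then $\phi_s(u\pm1)\le\exp(2-2|u|)$. Jensen's inequality gives $\psi(u)\ge\frac12\exp(-|u|-s)$. Hence
$$\phi_s(u\pm1)\le2\exp(-2s^2)\,\psi(u)\le\psi(u)/R\le f(u).$$
This proves the required bound in both cases. ∎
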